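\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\scan}{scan}
\DeclareMathOperator{\pad}{pad}

\begin{document}

\title{Multi-Winner Elections with Many Candidates:\\
Justified Representation with RAT-Degree $n-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
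We study how much a voter must know to manipulate an approval-based rule that selects $k$ of $m>k$ candidates and satisfies \emph{Justified Representation} (JR).
The \emph{RAT-Degree} of a rule is the least number of other ballots whose knowledge permits a safe and profitable misreport.
For $n$ voters, Ai and Tao obtained JR with RAT-Degree at least $n-5$, and at least $n-7$ in polynomial time.
They reached $n-1$ only by giving voters hidden identifiers.
For $m\ge168$ and all $n$ and $k<m$, we construct an anonymous polynomial-time JR mechanism that reads only the ballots and has RAT-Degree at least $n-1$.
When $k$ divides $n$, it also satisfies the stronger axiom PJR+.

We further extend their impossibility theorem, which assumes that $k\ge3$ divides $n$.
For $k\ge10$ and every $n\ge(k-1)^2$, no randomized rule satisfies Ex-Post JR and Ex-Ante Strategyproofness.
In both parameter ranges, the degree of our mechanism is therefore optimal.
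Finally, for $n\ge k$, every deterministic rule satisfying EJR+ has RAT-Degree $O(n\log\log k/\log k)$ as $k$ grows.
\end{abstract}

\section{Introduction}

In an approval-based multiwinner election, each of $n$ voters names the candidates she accepts, and a rule selects $k$ of the $m$ candidates~\cite{LS23}.
A basic fairness requirement is \emph{Justified Representation} (JR), due to Aziz et al.~\cite{ABC17}: among any $n/k$ or more voters who agree on a candidate, someone must approve a winner.
Its strengthenings include the axioms PJR+ and EJR+ of Brill and Peters~\cite{BP23}.

Such guarantees invite free-riding, since a voter who conceals her approval of a likely winner appears to be unrepresented.
Peters~\cite{Pet18} showed that deterministic, weakly efficient, proportional rules are manipulable when $m>k\ge3$ and $k$ divides $n$.
For the same parameters, Ai and Tao~\cite{AT26} ruled out strategyproof JR rules even with randomization and without any efficiency assumption.

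Ai and Tao then asked how much information a manipulator needs.
They used \emph{Risk-Avoiding Truthfulness} (RAT) and the \emph{RAT-Degree} of Hartman, Segal-Halevi, and Tao~\cite{HST25}.
This degree counts the other ballots that a voter must know before some misreport can help her and cannot hurt her.
A manipulable rule has degree at most $n-1$.
Ai and Tao constructed JR mechanisms with degree at least $n-5$ by exhaustive search, and at least $n-7$ in polynomial time.
They also obtained $n-1$ in a different model, in which each voter has a hidden identifier of unbounded length.
Among the problems they left open are whether $n-5$ is possible in polynomial time, what the best additive constant is, and whether stronger representation axioms admit similar guarantees.

\subsection{Our Results}

Throughout, $m>k$.
Our main result is that one unknown ballot suffices once there are enough candidates.
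For $m\ge168$ and all $n$ and $k$, we give an anonymous polynomial-time JR mechanism with RAT-Degree at least $n-1$, without identifiers (Theorem~\ref{thm:main}).
It satisfies PJR+ when $k$ divides $n$.
We do not reach $n-1$ for $m<168$.
Using the bounded-candidate mechanism of~\cite{AT26} in that range gives degree at least $n-5$ in polynomial time for all $m$ (Corollary~\ref{cor:all}), which answers the first open problem.

Our second result extends the impossibility theorem to electorates whose size is not a multiple of $k$.
For $k\ge10$ and every $n\ge(k-1)^2$, Ex-Post JR and Ex-Ante Strategyproofness are incompatible (Theorem~\ref{thm:impossible}).
As in~\cite{AT26}, $k+1$ candidates suffice, seats may stay empty, and the voters may share any strictly increasing utility for the number of approved winners.
Thus, for $m\ge168$, the best RAT-Degree of a JR rule is exactly $n-1$ in this range, and also whenever $k\ge3$ divides $n$.

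Our third result shows that the guarantee does not extend to EJR+.
For $n\ge k$, every deterministic EJR+ rule has RAT-Degree $O(n\log\log k/\log k)$ (Theorem~\ref{thm:ejr}).

The main construction must overcome two difficulties.
First, a ballot that steers the outcome may create representation claims of its own.
We let the selected candidates fall short of their total required support by less than one quota, and this shortfall absorbs every ballot containing one specified candidate.
Second, one ballot is in general too short to describe both the truthful and the manipulated outcome.
We show that $O(\log m)$ bits of advice let the two profiles compute a common set of candidates, so that at most one outcome needs a long description.

\subsection{Related Work}

Our construction follows the plan of Ai and Tao~\cite{AT26}: find two admissible committees on which the misreport loses, and let the unknown ballots select them.
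Their paper is also the source of the matching-based certificates, of storing a certificate in a ballot, and of selecting outcomes by an algebraic function of the profile.
Their polynomial-time rule uses up to seven unknown ballots for these tasks.
Obtaining high RAT-Degree from choices that depend sensitively on all reports goes back to Hartman et al.~\cite{HST25}.
Our encoding writes a message around positions that cannot be changed, an idea from coding for defective memories~\cite{KT74}.

Our impossibility proof uses the free-riding deviation, the copying of voters, and the padding by singleton ballots from~\cite{Pet18,AT26}, together with symmetrization as in~\cite{AT26}.
The new step is a quantitative bound that can be added over disjoint groups of voters.
Peters~\cite{Pet18} asked whether divisibility is needed under his proportionality axiom, and removed it for large $n$ under stronger axioms.
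His basic axiom is weaker than JR, so we do not settle his question as posed.
Sinay and Gonen~\cite{SG26} study safe free-riding under Proportional Approval Voting and related Thiele rules, with outcomes compared by inclusion.

\section{Preliminaries}

There are $n$ voters and a set $C$ of $m$ candidates, and the committee size satisfies $1\le k<m$.
Put $q=\lceil n/k\rceil$.
A profile is a list $\calA=(A_1,\ldots,A_n)$ of arbitrary subsets of $C$, called ballots.
Except in Sect.~\ref{sec:impossible}, a committee has exactly $k$ members, a rule (or mechanism) maps each profile to a committee, and a voter with true ballot $T$ has utility $u_T(W)=|W\cap T|$.
A rule is \emph{anonymous} if it depends only on the multiset of ballots.

We write $\calA+U$ for a list $\calA$ with the ballot $U$ appended.
The quota $q$ stays fixed when we consider lists of fewer than $n$ ballots.
For a set $S$ and a candidate $c$, we abbreviate $S\cup\{c\}$ and $S\setminus\{c\}$ by $S+c$ and $S-c$.

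\begin{definition}[\cite{ABC17,BP23}]
A set $W\subseteq C$ satisfies \emph{PJR+} if, for every integer $\ell\ge1$, every $c\notin W$, and every group $G$ of at least $\ell n/k$ voters approving $c$, we have $|W\cap\bigcup_{i\in G}A_i|\ge\ell$.
It satisfies \emph{EJR+} if every such group has a member $i$ with $|W\cap A_i|\ge\ell$.
It satisfies \emph{JR} if these conditions hold for $\ell=1$.
A rule satisfies an axiom if all its outputs do.
\end{definition}

\begin{definition}[\cite{HST25}]
Fix a rule $\mu$, a voter with true ballot $T$, and the ballots of some other voters, which she knows.
A report $R\ne T$ is \emph{safe} if it gives her at least the utility of reporting $T$ at every completion of the unknown ballots.
It is \emph{profitable} if it gives her strictly more at some completion.
The \emph{RAT-Degree} $\rd(\mu)$ is the least number of known ballots with which some voter can have a safe and profitable report, or $n$ if this never happens.
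\end{definition}

\section{JR and Strategyproofness without Divisibility}\label{sec:impossible}

In this section, a randomized rule maps each profile to a lottery over sets of at most $k$ candidates.
Utilities are $u_T(W)=f(|W\cap T|)$ for a common function $f$ with $f(2)>f(1)$.
The rule satisfies \emph{Ex-Post JR} if its outcome satisfies JR with probability one.
It satisfies \emph{Ex-Ante Strategyproofness} if no voter can raise her expected utility by misreporting at any profile.

A \emph{bloc} is a set of $q$ voters.
We first show that $j$ blocs can force substantially more than $j$ seats in expectation.

\begin{lemma}\label{lem:trees}
Fix $j\ge3$ disjoint blocs and a set $Z$ of $j+1$ candidates.
There is a distribution over the ballots of these blocs with the following property.
For every randomized rule satisfying Ex-Post JR and Ex-Ante Strategyproofness, and every fixed choice of the other ballots, the outcome $W$ satisfies
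\[
 \mathbb E\,|Z\setminus W|\le\frac{j}{3j-4}.
\]
\end{lemma}
\begin{proof}
For a tree $\Gamma$ with between $1$ and $j$ edges, generate a \emph{random $\Gamma$-profile} as follows.
Embed the vertices of $\Gamma$ in $Z$ by a uniformly random injection.
Take one two-candidate ballot for each edge and one singleton ballot for each unused member of $Z$.
Assign these $j$ ballots to the blocs by a uniformly random bijection, with all members of a bloc casting its ballot.
Let $y_\Gamma(v)$ be the probability that the image of vertex $v$ is not selected, and put $\tau(\Gamma)=\sum_v y_\Gamma(v)$.
JR requires a winner from each bloc's ballot, so $\tau(\Gamma)=\mathbb E\,|Z\setminus W|$.

Suppose that $\Gamma$ has at least two edges, and let $x$ be a leaf with neighbor $a$.
We claim that
\begin{equation}\label{eq:leaf}
 y_\Gamma(a)+y_\Gamma(x)\le y_{\Gamma-x}(a).
\end{equation}
At most one of $a,x$ is omitted, so the bloc with ballot $\{a,x\}$ has expected utility
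$f(2)-(f(2)-f(1))(y_\Gamma(a)+y_\Gamma(x))$.
If this bloc reports $\{x\}$, we obtain a random $(\Gamma-x)$-profile, and $x$ is always selected.
Its expected utility is then $f(2)-(f(2)-f(1))\,y_{\Gamma-x}(a)$.
When its members switch one at a time, strategyproofness prevents any step from raising their common utility.
This proves~\eqref{eq:leaf}.

Let $S_i$ be the star with $i$ leaves, and let $\alpha_i$ and $\beta_i$ be the values of $y_{S_i}$ at its center and at a leaf.
Symmetry and JR give $\alpha_1=\beta_1\le1/2$, and~\eqref{eq:leaf} gives $\alpha_i+\beta_i\le\alpha_{i-1}$ for $2\le i\le j$.
Hence,
\[
 \frac{\tau(S_i)}{i(i-1)}=\frac{\alpha_i+i\beta_i}{i(i-1)}
 \le\frac{\alpha_{i-1}}{i-1}-\frac{\alpha_i}{i}.
\]
For the path $L$ on four vertices, applying~\eqref{eq:leaf} at both ends gives $\tau(L)\le2\beta_2$.
Summing these bounds yields
\[
 \frac12\,\tau(L)+\sum_{i=3}^j\frac{2}{i(i-1)}\,\tau(S_i)\le\beta_2+\alpha_2\le\frac12.
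\]
The coefficients on the left add up to $(3j-4)/(2j)$.
Choose one of $L,S_3,\ldots,S_j$ with probability proportional to its coefficient, and generate a random profile for that tree.
This distribution depends neither on the rule nor on the other ballots, and it gives the stated bound.
\end{proof}

Case (i) below is the theorem of Ai and Tao, which the lemma also recovers.
Case (ii) is new.

\begin{theorem}\label{thm:impossible}
Let $m>k$ and $f(2)>f(1)$.
No randomized rule satisfies Ex-Post JR and Ex-Ante Strategyproofness if either
\begin{enumerate}
\item[(i)] $k\ge3$ and $k$ divides $n$; or
\item[(ii)] $k\ge10$ and $n\ge(k-1)\lceil n/k\rceil$.
\end{enumerate}
The last inequality holds for every $n\ge(k-1)^2$.
\end{theorem}
\begin{proof}
Suppose that such a rule exists, and fix $k+1$ candidates.
Every outcome omits at least one of them.

In case (i), there are $k$ disjoint blocs.
Apply Lemma~\ref{lem:trees} to three blocs and four of the candidates.
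Let the other $k-3$ blocs force the other $k-3$ candidates by singleton ballots.
The expected number of omissions is at most $3/5$, a contradiction.

In case (ii), there are $k-1$ disjoint blocs, and we give any remaining voters empty ballots.
Apply the lemma to four blocs and five candidates, and independently to five further blocs and six further candidates.
The other $k-10$ blocs force the other $k-10$ candidates by singleton ballots.
The bound for each of the two groups holds conditionally on the ballots of the other.
Thus, the expected number of omissions is at most
\[
 \frac48+\frac5{11}=\frac{21}{22}<1,
\]
again a contradiction.
Finally, $n\ge(k-1)^2$ implies $q\ge k-1$, and then $n\ge qk-(k-1)\ge(k-1)q$.
\end{proof}

\section{RAT-Degree of EJR+ Rules}

Under EJR+, groups with overlapping ballots can force their common candidates while each group free-rides on the others.
Repeating this construction lets a small fraction of the voters force more than $k$ candidates, unless a safe and profitable report exists.

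\begin{theorem}\label{thm:ejr}
Let $n\ge k$ and $m>k$, and let $s\ge2$ be an integer with $s\,(s+1)!\le12(k+1)$.
Every deterministic rule $\mu$ satisfying EJR+ has
\[
 \rd(\mu)<\frac{4q(k+1)}{s}\le\frac{16n}{s}.
\]
In particular, $\rd(\mu)=O(n\log\log k/\log k)$ as $k\to\infty$.
\end{theorem}
\begin{proof}
The second inequality follows from $q\le2n/k$ and $k+1\le2k$.
Say that the ballots of a group $G$ \emph{force} a set $T$ if $\mu$ selects all of $T$ at every completion.
If $|G|\le\rd(\mu)$ and these ballots force $T$, they still do so after any one of them is replaced by $T$.
Otherwise, the old ballot would be a safe and profitable report for a voter with true ballot $T$ who knows the other $|G|-1$ ballots.

For $i\ge2$, put $b_i=(i+1)!/6$ and $t_i=ib_i/2$.
We claim that, if $b_iq\le\rd(\mu)$, then any $b_iq$ voters can force any set of $t_i$ candidates.
For $i=2$, we have $b_2=t_2=1$, and singleton ballots suffice.

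For the step from $i$ to $i+1$, split the voters into $i+2$ groups of size $b_iq$, and put $\ell=(i+1)b_i$.
Since $t_{i+1}=(\ell-t_i)+(i+2)t_i$, we can split the target set into a set $Z$ of size $\ell-t_i$ and sets $X_1,\ldots,X_{i+2}$ of size $t_i$.
Give the $j$th group the ballot $Z\cup X_j$, which has size $\ell$.
Fix $j$.
The other groups contain $\ell q$ voters, and all of them have utility below $\ell$ if a member of $Z$ is omitted.
By EJR+, they force $Z$.
By induction, the $j$th group has ballots that force $X_j$, and with those ballots the groups together force $Z\cup X_j$.
Replacing those ballots one at a time by $Z\cup X_j$ preserves this property.
Thus, the assigned ballots force $Z\cup X_j$ for every $j$, which proves the claim.

Since $t_s\le k+1$, we can cover $k+1$ candidates by at most $2(k+1)/t_s$ sets of size $t_s$.
If $\rd(\mu)\ge4q(k+1)/s=b_sq\cdot2(k+1)/t_s$, then $n\ge\rd(\mu)$ provides disjoint groups that force all these sets.
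This is impossible with $k$ seats.
The largest admissible $s$ is $\Theta(\log k/\log\log k)$.
\end{proof}

\section{A JR Mechanism with RAT-Degree at Least \texorpdfstring{$n-1$}{n-1}}

We first define the committees that the mechanism may select.
We then find suitable truthful and reported outcomes with short descriptions, and finally let one ballot supply both descriptions.
Fix an order on $C$ and the induced lexicographic order on its subsets.
Throughout this section, $D$ is a list of $n-2$ known ballots, $T$ is the true ballot, $R\ne T$ is the report, and $O=C\setminus T$.

\subsection{Certificates}

For a list $\calA$ of $|\calA|$ ballots, let $\supp_\calA(B)$ be the set of its voters who approve a member of $B\subseteq C$.
Define
\[
 \varphi_\calA(B)=q|B|-|\supp_\calA(B)|,\qquad
 d_\calA(S)=\max_{B\subseteq S}\varphi_\calA(B).
\]
We call $d_\calA(S)\ge0$ the \emph{deficiency} of $S$.
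By the defect form of Hall's theorem~\cite{Ore55}, $q|S|-d_\calA(S)$ is the size of a maximum matching, along approvals, between the voters and $q$ copies of each member of $S$.
Deficiency is therefore computable in polynomial time.
The sets of deficiency zero are the fundable sets of~\cite{AT26}.
Directly from the definition,
\begin{equation}\label{eq:basic}
 d_\calA(S)\ge q|S|-|\calA|,\qquad
 0\le d_\calA(S+c)-d_\calA(S)\le q,\qquad
 0\le d_\calA(S)-d_{\calA+U}(S)\le1.
\end{equation}

\begin{definition}
At a list $\calA$, a set $S$ \emph{blocks} a candidate $c\notin S$ if $d_\calA(S+c)>d_\calA(S)$.
It is \emph{closed} if it blocks every $c\notin S$.
It \emph{absorbs} a ballot $U$ if $d_{\calA+U}(S)<d_\calA(S)$.
A \emph{key} of $S$ is a member $a\in S$ with $d_\calA(S-a)<d_\calA(S)$.
\end{definition}

\begin{lemma}\label{lem:basic}
The following statements hold at every list $\calA$.
\begin{enumerate}
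\item[(i)] The increment $d_\calA(S+c)-d_\calA(S)$ is nondecreasing in $S\subseteq C-c$. In particular, supersets of closed sets are closed.
\item[(ii)] A set of positive deficiency has a key. A set absorbs $U$ exactly when $U$ contains one of its keys, and then all its supersets absorb $U$.
\item[(iii)] If $S$ blocks $c$ at $\calA+U$, then it blocks $c$ at $\calA$. The converse holds if $S$ absorbs $U$ at $\calA$.
\item[(iv)] Every set has a closed superset of the same deficiency, which we call a \emph{closure}.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\varphi_\calA$ is supermodular because $|\supp_\calA(\cdot)|$ is a coverage function.
If $B_1,B_2$ attain the maxima for $S_1,S_2$, then
\[
 d_\calA(S_1\cup S_2)+d_\calA(S_1\cap S_2)
 \ge\varphi_\calA(B_1\cup B_2)+\varphi_\calA(B_1\cap B_2)
 \ge d_\calA(S_1)+d_\calA(S_2).
\]
This gives (i).

By supermodularity, the intersection of two maximizers of $\varphi_\calA$ within $S$ is again a maximizer.
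The least maximizer consists exactly of the keys of $S$, and it is nonempty if $d_\calA(S)>0$.
Appending $U$ lowers $\varphi_\calA(B)$ by one when $U$ meets $B$, and leaves it unchanged otherwise.
Thus, the maximum drops exactly when $U$ meets the least maximizer.
By (i), a key of $S$ is a key of every superset, which proves (ii).

By (ii), $d_\calA-d_{\calA+U}$ is a nondecreasing set function with values in $\{0,1\}$.
This gives (iii).
For (iv), add unblocked candidates until none remains.
\end{proof}

\begin{definition}
A \emph{certificate} at a profile of $n$ ballots is a closed set of deficiency at most $q-1$.
A \emph{partial certificate} at a list of $n-1$ ballots is a closed set of deficiency at most $q$.
\end{definition}

A set $Q$ of either kind has at most $k$ members, since~\eqref{eq:basic} gives $q|Q|\le n+q-1<q(k+1)$.
The next lemma adapts the usual budget argument for proportionality; compare~\cite{PS20,BP23}.

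\begin{lemma}\label{lem:jr}
A committee containing a certificate satisfies JR.
If $k$ divides $n$, it satisfies PJR+.
\end{lemma}
\begin{proof}
Let $Q\subseteq W$ be a certificate at $\calA$.
A violation of either claim gives an integer $\ell\ge1$, a candidate $c\notin W$, and a group $G$ of at least $\ell q$ approvers of $c$ who together approve at most $\ell-1$ members of $W$.
Take any $B\subseteq Q+c$ containing $c$, and delete from it all candidates approved in $G$.
This deletes at most $\ell$ candidates, including $c$, and removes all of $G$ from the support.
Hence, $\varphi_\calA$ does not decrease.
It follows that $d_\calA(Q+c)=d_\calA(Q)$, although $Q$ is closed.
\end{proof}

The permitted deficiency leaves the last voter free to choose almost her entire ballot.

\begin{lemma}\label{lem:key}
Let $\calB$ be a list of $n-1$ ballots.
\begin{enumerate}
\item[(i)] For every ballot $U$, each certificate at $\calB+U$ is a partial certificate at $\calB$.
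\item[(ii)] Let a committee $W$ contain a partial certificate $Q$ at $\calB$.
There are a candidate $a$ and a set $Q'$, with $Q\subseteq Q'\subseteq W$ and $|Q'\setminus Q|\le1$, such that $Q'$ is a certificate at $\calB+U$ whenever $a\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from~\eqref{eq:basic} and Lemma~\ref{lem:basic}(iii).
For (ii), take $Q'=Q$ if $d_\calB(Q)>0$.
Otherwise, $q|Q|\le n-1$ gives $|Q|<k$, and we obtain $Q'$ by adding any member of $W\setminus Q$.
In both cases, $Q'$ is closed at $\calB$ and $1\le d_\calB(Q')\le q$.
Let $a$ be a key of $Q'$.
Every ballot containing $a$ is absorbed, so appending it lowers the deficiency by one and keeps $Q'$ closed.
\end{proof}

The next lemma handles outcomes of extreme utility.
Its first part is a deficiency version of the ballot-replacement argument in~\cite[Sect.~5.1]{AT26}.

\begin{lemma}\label{lem:transfer}
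The following statements hold.
\begin{enumerate}
\item[(i)] If some partial certificate at $D+T$ does not contain $T$, then some partial certificate at $D+R$ does not contain $T$.
\item[(ii)] If some partial certificate at $D+R$ does not contain $O$, then some partial certificate at $D+T$ does not contain $O$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)} Let $Q$ be the given partial certificate, and put $S=Q\setminus T$.
Since $Q$ is closed and $S\cup T\supsetneq Q$,
\[
 d_{D+R}(S)\le d_D(S)=d_{D+T}(S)\le d_{D+T}(Q)<d_{D+T}(S\cup T).
\]
A set $B$ attaining the last maximum cannot lie in $S$.
It therefore meets $T$, so $\varphi_{D+R}(B)\ge\varphi_{D+T}(B)$.
Thus, $d_{D+R}(S\cup T)>d_{D+R}(S)$, while $d_{D+R}(S)\le q$.
Any closure of $S$ at $D+R$ is a partial certificate that does not contain $T$.

\emph{(ii)} Let $Q$ be the given partial certificate, and choose $o\in O\setminus Q$.
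Start with $S=Q\cap T$, and add members of $T$ one at a time as long as $d_D(S)=0$ and $S\ne T$.
If a candidate was added, then $d_{D+T}(S)\le d_D(S)\le q$.
If none was added, then $d_{D+T}(S)\le d_{D+R}(S)\le q$, because every nonempty subset of $S$ meets $T$.
It now suffices to show that $d_{D+T}(S\cup O)>d_{D+T}(S)$, since any closure of $S$ at $D+T$ is then as required.

If $d_D(S)>0$, then $S$ absorbs $T$ at $D$, as its keys lie in $T$.
The set $(S\cup O)-o$ contains both $Q$ and $S$.
At $D$, it therefore blocks $o$ and absorbs $T$.
By Lemma~\ref{lem:basic}(iii), it blocks $o$ at $D+T$, which gives the inequality.
If $d_D(S)=0$, then $S=T$, and $d_{D+T}(S\cup O)\ge qm-(n-1)>0=d_{D+T}(S)$.
\end{proof}

\subsection{Outcomes with Short Descriptions}

For $p\in C\cup\{\bot\}$, define $\scan(\calA,p)$ as follows.
Start with the empty set and go through the candidates in order.
Add $c$ if $c=p$ or if the current set does not block $c$ at $\calA$.
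Changing one ballot may alter many decisions of this procedure.
Nevertheless, one exception $p$ on each side makes the truthful and reported runs agree.

\begin{lemma}\label{lem:scan}
There are sets $P\subseteq Q^*\subseteq C$ with $|P|\le3$ and $d_D(Q^*\setminus P)=0$, and elements $p_T,p_R\in C\cup\{\bot\}$, such that for both $A\in\{T,R\}$:
\begin{enumerate}
\item[(i)] $Q^*$ is closed at $D+A$, and $d_{D+A}(Q^*)\le2$;
\item[(ii)] $\scan(D+A+U,p_A)=Q^*$ for every ballot $U\supseteq P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the last voter the full ballot $C$.
Starting from the empty set, go through the candidates in order, and accept each one unless the current set blocks it at both $D+T+C$ and $D+R+C$.
Let $Q^*$ be the final set, and let $P$ consist of the candidates whose acceptance increased $d_D$.
By Lemma~\ref{lem:basic}(i), adding only the members of $Q^*\setminus P$ in the same order never increases $d_D$.
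Hence, $d_D(Q^*\setminus P)=0$.

Define
\[
 \alpha(S)=d_D(S)-d_{D+T+C}(S),\qquad
 \beta(S)=d_D(S)-d_{D+R+C}(S).
\]
By Lemma~\ref{lem:basic}(ii), both functions are nondecreasing and take values in $\{0,1,2\}$.
Suppose that an acceptance increases $d_D,\alpha,\beta$ by $\delta,\delta_\alpha,\delta_\beta$, respectively.
Both $\delta-\delta_\alpha$ and $\delta-\delta_\beta$ are nonnegative, and at least one is zero by the acceptance condition.
Thus,
\[
 \delta=\max(\delta_\alpha,\delta_\beta)=\delta_\alpha+\delta_\beta-\min(\delta_\alpha,\delta_\beta).
\]
At the first member of $P$, both $\alpha$ and $\beta$ rise from zero, because a full ballot lowers every positive deficiency.
If $P\ne\varnothing$, summing over the acceptances therefore gives
\[
 |P|\le d_D(Q^*)\le\alpha(Q^*)+\beta(Q^*)-1\le3.
\]
Subtracting $\alpha(Q^*)$ or $\beta(Q^*)$ in the middle inequality yields
\begin{equation}\label{eq:one}
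 d_{D+A+C}(Q^*)\le1\qquad(A\in\{T,R\}).
\end{equation}
This also holds if $P=\varnothing$.
By Lemma~\ref{lem:basic}(i), $Q^*$ is closed at $D+A+C$, and deleting the full ballot proves (i).

For (ii), let $U\supseteq P$.
A subset $B\subseteq Q^*$ either avoids $P$, in which case $\varphi_D(B)\le0$, or meets both $U$ and $C$.
Hence, $d_{D+A+U}=d_{D+A+C}$ on subsets of $Q^*$.
On all sets, we have $d_{D+A+U}\ge d_{D+A+C}$.
Consequently, each rejected candidate is blocked at $D+A+U$ by the set accepted before it.
An accepted candidate is blocked by that set at $D+A+U$ exactly when it is blocked at $D+A+C$.
By~\eqref{eq:one}, this happens for at most one accepted candidate.
Let $p_A$ be that candidate, or $\bot$ if there is none.
This choice does not depend on $U$, and the scan makes exactly the decisions that produced $Q^*$.
\end{proof}

For $Q\subseteq C$, list the members of $Q$ in order, followed by the other candidates in order.
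Let $\pad(Q)$ consist of the first $k$ entries.
A committee is \emph{near} $Q$ if it has at most three members outside $\pad(Q)$.

\begin{lemma}\label{lem:pair}
Let $Q^*$ be as in Lemma~\ref{lem:scan}.
For each $A\in\{T,R\}$, there are a committee $W_A$ near $Q^*$ and a partial certificate $Q_A\subseteq W_A$ at $D+A$ with $|Q_A\sd Q^*|\le5$, such that
\[
 u_T(W_T)>u_T(W_R),\qquad\text{or}\qquad T\subseteq W_T,\qquad\text{or}\qquad O\subseteq W_R.
\]
\end{lemma}
\begin{proof}
We first choose $Q_T$, $Q_R$, and a set $Z$ containing both.

Suppose that $|Q^*|<k$, and put $Z=Q^*$.
If $d_{D+A}(Q^*)\le q$, take $Q_A=Q^*$.
Otherwise, $q=1$ and $d_{D+A}(Q^*)=2$.
Take $Q_A=Q^*-a$ for a key $a$ at $D+A$.
This set has deficiency one and blocks $a$.
It also blocks every $c\notin Q^*$, because $d_{D+A}(Q_A+c)\ge d_{D+A}(Q^*+c)-1\ge2$.
Thus, it is a partial certificate.

Suppose instead that $|Q^*|\ge k$.
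Let $Q_0$ be a closure of $Q^*\setminus P$ at $D$, and let $Q_A$ be a closure of $Q_0$ at $D+A$.
Then, $d_{D+A}(Q_A)=0$, so $|Q_A|<k$ and $d_D(Q_A)\le1$.
Every further candidate added to $Q_0$ increases $d_D$, and hence $|Q_A\setminus Q_0|\le1$.
We impose one condition on these choices: if $Q_R=Q_0+c$ with $c\in T\setminus Q_0$, we take $Q_T=Q_R$.
This is allowed because $Q_R$ is then closed at $D$ and has key $c$ there, so it absorbs $T$ and is a closure of $Q_0$ at $D+T$.
Put $Z=Q_T\cup Q_R$, which has at most $k$ members.
Since $\pad(Q^*)\subseteq Q^*$, the set $Q_0$ contains at least $k-3$ members of $\pad(Q^*)$.
Every committee containing $Q_0$ is therefore near $Q^*$.
Moreover, $|Q^*\setminus Q_A|\le3$ and $|Q_A\setminus Q^*|\le2$.

We now choose the committees.
First let $|Z|<k$, and put $W=\pad(Z)$.
If $T\subseteq Z$ or $O\subseteq Z$, take $W_T=W_R=W$.
Otherwise, $C\setminus Z$ meets both $T$ and $O$, and it is the union of the nonempty sets $W\setminus Z$ and $C\setminus W$.
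There are thus $x\in W\setminus Z$ and $y\in C\setminus W$ of which exactly one lies in $T$.
The committees $W$ and $W-x+y$ contain $Z$, are near $Q^*$, and have different utilities.
Let $W_T$ be the better one and $W_R$ the worse one.

Finally, let $|Z|=k$.
Then, $Q_R=Q_0+c$ and $Q_T=Q_0+c'$ for distinct $c,c'\notin Q_0$, and our condition gives $c\notin T$.
Take $W_R=Z$.
If $T\subseteq Z$, take $W_T=Z$ as well.
Otherwise, choose $t\in T\setminus Z$ and take $W_T=Z-c+t$, which contains $Q_T$ and has greater utility than $W_R$.
\end{proof}

\subsection{A Polynomial-Time Construction}

Assume that $m\ge168$, and put $r=\lceil\log_2(m+2)\rceil$.
We have $21r\le m$: this is immediate for $r=8$, and for $r\ge9$ it follows from $m\ge2^{r-1}-1$.
Let $\FF$ be the field with $2^r<2m+4$ elements, with a fixed binary basis.
Exhaustive search constructs it in time polynomial in $m$.
Label the candidates by distinct nonzero elements of $\FF$, and let $*$ be a nonzero element that is not a label.
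Fix distinct nonzero $\gamma_1,\ldots,\gamma_{21}\in\FF$ and an element $\omega\in\FF\setminus\{0,1\}$.

Let $Y$ consist of the first $21r$ candidates, divided into $21$ blocks of size $r$.
For $X\subseteq C$, let $x_j(X)\in\FF$ be the element whose coordinates form the indicator vector of $X$ on the $j$th block.
Define
\[
 s_i(X)=\sum_{j=1}^{21}\gamma_j^{\,i}\,x_j(X)\quad(0\le i\le14),\qquad
 \lambda(X)=
 \begin{cases}
 \omega,&s_0(X)=0,\\
 1,&s_0(X)\text{ labels a member of }X,\\
 0,&\text{otherwise}.
 \end{cases}
\]
For a profile $\calA$, take $X$ to be the set of candidates with an odd number of approvals.
The \emph{instruction} of $\calA$ is
\[
 h(\calA)=\bigl(s_i(X)+\lambda(X)\,s_{i+7}(X)\bigr)_{i=1}^{7}\in\FF^7.
\]
One ballot can prescribe the instruction under both reports, even when some of its entries are fixed.

\begin{lemma}\label{lem:hash}
Let $U^\circ,K\subseteq C$ with $|K|\le5$, and let $I,I'\in\FF^7$.
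There is a ballot $U$ that agrees with $U^\circ$ on $K\cup(C\setminus Y)$ and satisfies $h(D+T+U)=I$ and $h(D+R+U)=I'$.
\end{lemma}
\begin{proof}
Let $X$ and $X'$ be the sets of candidates with an odd number of approvals at the two profiles.
Whatever $U$ is, we have $X'=X\sd T\sd R$.
Hence, $s_i(X')=s_i(X)+\varepsilon_i$, where $\varepsilon_i=s_i(T\sd R)$.

If $\varepsilon_0=0$, choose $c\in T\sd R$ and let $\sigma_0$ be its label.
If $\varepsilon_0\ne0$, put $\sigma_0=0$ and let $c$ be the candidate labeled $\varepsilon_0$, or any candidate if there is none.
Make $U$ agree with $U^\circ$ outside $Y$ and on every block that meets $K+c$.
This fixes at most six blocks, and it determines whether $c\in X$ and whether $c\in X'$.

Subject to $s_0(X)=\sigma_0$, the values $\lambda=\lambda(X)$ and $\lambda'=\lambda(X')$ are now determined and distinct.
Indeed, if $\varepsilon_0=0$, exactly one of $X,X'$ contains $c$, so $\{\lambda,\lambda'\}=\{0,1\}$.
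If $\varepsilon_0\ne0$, then $\lambda=\omega$ and $\lambda'\in\{0,1\}$.
For each $1\le i\le7$, the system
\[
 \sigma_i+\lambda\sigma_{i+7}=I_i,\qquad
 (\sigma_i+\varepsilon_i)+\lambda'(\sigma_{i+7}+\varepsilon_{i+7})=I'_i
\]
therefore has a solution $(\sigma_i,\sigma_{i+7})$.

At least $15$ blocks remain free, and on each of them $U$ can give $x_j(X)$ any value.
Any $15$ columns of the matrix $(\gamma_j^{\,i})$ form an invertible Vandermonde matrix.
We can thus complete $U$ so that $s_i(X)=\sigma_i$ for all $0\le i\le14$.
\end{proof}

The \emph{pool} of a profile $\calA$ consists of the certificates $Q$ at $\calA$ with
\[
 |(Q\sd S)\setminus Y|\le6
\]
for some set $S$ that is either a ballot of $\calA$ or equal to $\scan(\calA,p)$ for some $p$.
The mechanism $\mu^*$ computes the pool and the instruction $I=h(\calA)$, and proceeds as follows.
\begin{enumerate}
\item \emph{Omission.} Suppose that $I_1=*$ and $I_2$ labels a candidate $x$.
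If some member of the pool does not contain $x$, take the first such member, fill the remaining seats in order with candidates other than $x$, and output the result.
\item \emph{Exchange.} Suppose that $I_1\ne*$.
Let $p$ be the candidate labeled $I_1$, or $\bot$ if there is none.
From $\pad(\scan(\calA,p))$, delete any candidates labeled $I_2,I_3,I_4$, and then add any candidates labeled $I_5,I_6,I_7$.
Output the result if it has size $k$ and contains a member of the pool.
\item \emph{Default.} If neither step gives an output, output $\pad(\scan(\calA,\bot))$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every $m\ge168$, $1\le k<m$, and $n\ge1$, the mechanism $\mu^*$ is anonymous, runs in time polynomial in $n$ and $m$, selects exactly $k$ candidates, satisfies JR, and has
\[
 \rd(\mu^*)\ge n-1.
\]
If $k$ divides $n$, it also satisfies PJR+.
If $k\ge3$ divides $n$, or if $k\ge10$ and $n\ge(k-1)^2$, then $\rd(\mu^*)=n-1$ and no JR rule has larger RAT-Degree.
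\end{theorem}
\begin{proof}
The set $\scan(\calA,\bot)$ is closed and has deficiency zero, so it is a certificate.
Thus, every output is a committee containing a certificate, and Lemma~\ref{lem:jr} gives the representation claims.
Every step depends only on the multiset of ballots.
The pool is found by testing at most $(n+m+1)(2m+4)^{21}(m+1)^6$ sets.
Each test and each scan takes $O(m)$ matching computations, so the running time is polynomial.

For the lower bound, assume that $n\ge2$ and that $R$ is profitable for $T$ given the known ballots $D$.
We construct a last ballot $U$ at which $R$ causes a strict loss.

Consider a profitable completion.
The truthful outcome there does not contain $T$, since it would otherwise have maximum utility.
The reported outcome does not contain $O$, since it would otherwise have minimum utility.
Both outcomes contain certificates.
Lemmas~\ref{lem:key}(i) and~\ref{lem:transfer} therefore give
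\begin{equation}\label{eq:omit}
 \begin{gathered}
 \text{a partial certificate at $D+R$ omitting some $t\in T$,}\\
 \text{a partial certificate at $D+T$ omitting some $o\in O$.}
 \end{gathered}
\end{equation}

Take $P,Q^*,p_A$ from Lemma~\ref{lem:scan} and $Q_A,W_A$ from Lemma~\ref{lem:pair}.
For $A\in\{T,R\}$, apply Lemma~\ref{lem:key}(ii) to obtain a set $Q_A'\subseteq W_A$ and a candidate $a_A$.
Then, $|Q_A'\sd Q^*|\le6$.
Whenever $U\supseteq P+a_A$, we have $\scan(D+A+U,p_A)=Q^*$, and $Q_A'$ belongs to the pool of $D+A+U$.
Since $W_A$ is near $Q^*$, there is an exchange instruction $E_A$, independent of $U$, that names $p_A$ and turns $\pad(Q^*)$ into $W_A$; its unused entries are zero.
Hence,
\begin{equation}\label{eq:exchange}
 U\supseteq P+a_A\ \text{ and }\ h(D+A+U)=E_A
 \quad\Longrightarrow\quad\mu^*(D+A+U)=W_A.
\end{equation}
We distinguish the three cases of Lemma~\ref{lem:pair}.

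First, suppose that $u_T(W_T)>u_T(W_R)$.
Apply Lemma~\ref{lem:hash} with $U^\circ=K=P\cup\{a_T,a_R\}$ and instructions $E_T,E_R$.
By~\eqref{eq:exchange}, the outcomes are $W_T$ and $W_R$, which is a strict loss.

Next, suppose that $T\subseteq W_T$.
Since $m>k$, the first partial certificate in~\eqref{eq:omit} extends to a committee omitting $t$.
Lemma~\ref{lem:key}(ii) gives a candidate $a$ and a set $H$ omitting $t$ that is a certificate at $D+R+U$ whenever $a\in U$.
Apply Lemma~\ref{lem:hash} with $K=P\cup\{a_T,a\}$ and $U^\circ=H\cup K$.
Prescribe $E_T$ under truth and the omission of $t$ under the report.
The resulting ballot $U$ contains $K$ and differs from $H$ in at most five candidates outside $Y$.
Thus, $H$ belongs to the pool of $D+R+U$, and the reported outcome omits $t$.
The truthful outcome is $W_T\supseteq T$, so the loss is strict.

Finally, suppose that $O\subseteq W_R$.
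In the same way, the second partial certificate in~\eqref{eq:omit} gives a candidate $a$ and a set $H$ omitting $o$ that is a certificate at $D+T+U$ whenever $a\in U$.
Use $K=P\cup\{a_R,a\}$ and $U^\circ=H\cup K$, and prescribe the omission of $o$ under truth and $E_R$ under the report.
The reported outcome $W_R$ has utility $k-|O|$.
The truthful outcome omits $o$, so its utility is at least $k-|O|+1$.

No report is therefore both safe and profitable with $n-2$ known ballots.
A report that is safe and profitable with fewer known ballots remains so when further ballots of a profitable completion are revealed.
It follows that $\rd(\mu^*)\ge n-1$.

In the two stated parameter ranges, Theorem~\ref{thm:impossible} with $f(x)=x$ shows that every JR rule admits a profitable report at some profile.
This report is safe for a voter who knows all $n-1$ other ballots, which proves the upper bound.
\end{proof}

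\begin{corollary}\label{cor:all}
There is an anonymous JR mechanism that runs in time polynomial in $n$ and $m$ and has RAT-Degree at least $n-5$ for all $n\ge1$ and $1\le k<m$.
\end{corollary}
\begin{proof}
For each fixed $m_0$, Ai and Tao~\cite[Sect.~5.2]{AT26} give an anonymous JR mechanism for $m\le m_0$ with RAT-Degree at least $n-5$ and running time polynomial in $n$.
Use it with $m_0=167$, and use $\mu^*$ for larger $m$.
\end{proof}

\section{Future Work}

The threshold $168$ comes only from the space needed to store two instructions in a ballot.
We do not know whether degree $n-1$ is attainable for every smaller number of candidates.
Our running-time bound has a large exponent, and the mechanism depends on the parities of approval counts.
It would be useful to know which degrees remain possible under monotonicity or efficiency requirements.

When $k$ does not divide $n$, Theorem~\ref{thm:impossible} does not cover $k\le9$ or electorates with $n<(k-1)\lceil n/k\rceil$.
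We also leave open the best RAT-Degree under PJR+ when $k$ does not divide $n$, and under Extended Justified Representation~\cite{ABC17}, which lies between JR and EJR+.

\end{document}
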